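\documentclass[12pt]{article}

\usepackage{amsmath}
\usepackage{amssymb}

\numberwithin{equation}{section}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\dist}{\operatorname{dist}}


\begin{document}

\title{Local minima and descent paths in shape optimization via cost penalization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
We determine the local minima of the cost penalization of Murea and Tiba for planar Dirichlet shape optimization. For a convex observation and any penalization parameter $\epsilon$, every local minimizer satisfies the boundary condition exactly and gives a global optimal shape, even if the shape problem itself has other local minima. From any other point, a path of strictly decreasing cost approaches the infimum. All the nonempty open sublevel sets have the weak homotopy type of the control space. The cause is an instability under corrugations of the boundary, governed by the log-concavity of the penalty. The infimum may lie below the optimal value of the shape problem. For simply connected domains, going below that value requires details of size exactly $\epsilon^{1/\gamma_*+o(1)}$, where $\gamma_*$ is given by the universal integral means spectrum.

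\textbf{Keywords: shape optimization; cost penalization; local minima; second variation; harmonic measure}
\end{abstract}

\section{Introduction}

Shape optimization problems are rarely convex, and a descent method is expected to end in a local solution that depends on the initial guess. Fixed domain methods replace the unknown geometry by controls defined in a given set, and this may change the local solutions as well. We ask what they are for the cost penalization method of Tiba \cite{T1} and of Murea and Tiba \cite{MT}.

Let $E\subset\subset D\subset\mathbb{R}^2$ be bounded domains. The problem $(\mathcal{P})$ is
\begin{gather}
\min_\Omega J(y_\Omega),\qquad J(y)=\int_E j(x,y(x))\,dx, \label{1.1}\\
-\Delta y_\Omega=f \hbox{ in }\Omega,\qquad y_\Omega=0\hbox{ on }\partial\Omega. \label{1.2}
\end{gather}
Here $\Omega=\Omega_g$ is the component of $\{g<0\}$ containing $E$, for an admissible function $g$. The penalized problem is
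\begin{gather}
\min_{g,u} J_\epsilon(g,u),\qquad
J_\epsilon(g,u)=J(y)+\frac1\epsilon\int_{\partial\Omega_g}y^2\,d\sigma, \label{1.3}\\
-\Delta y=f+g_+^2u\hbox{ in }D,\qquad y=0\hbox{ on }\partial D. \label{1.4}
\end{gather}
We use the weight $g_+^2$, as in the later papers \cite{MT2}, \cite{T2}. With the shifted weight $(g+\epsilon)_+^2$ of \cite{MT}, the control also acts inside $\Omega_g$, and the question reduces to a convex one (Remark \ref{rem:shift}).

The computations in \cite{MT}, \cite{MT3} end at configurations with a nonzero penalization term, which are interpreted there as local minima. We prove that the continuous problem (\ref{1.3})--(\ref{1.4}) has no such local minima. If $j(x,\cdot)$ is convex, then, for every $\epsilon>0$, \emph{each local minimizer is a global one and its domain is a global solution of $(\mathcal{P})$} (Proposition \ref{prop:local}). This is a second order effect: there may be stationary pairs that violate the boundary condition, and $(\mathcal{P})$ may have strict local minima that are not global. Moreover, from any other pair the cost can be decreased continuously towards its infimum, with no change of topology (Proposition \ref{prop:homotopy} and Corollary \ref{cor:path}). The descent corrugates the boundary, and it may lead below $\inf(\mathcal{P})$. For simply connected domains we find the exact power of $\epsilon$ that gives the size of the corrugations needed for this (Proposition \ref{prop:scale}).

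The papers \cite{MT}, \cite{MT2}, \cite{MT3}, \cite{T2} establish suboptimality, differentiability and first order conditions. We know of no earlier second order or global analysis of (\ref{1.3}). For second variations of shape functionals we quote \cite{DL} and, for $L^2$ boundary costs, \cite{EH}, \cite{GL}. There the domain determines the state, whereas our instability requires varying the boundary and the boundary values together.

Several of our tools come from other fields. The basic perturbation is Schiffer's variation, \cite{Du}, Ch.~10. Repeating a corrugation with parameters is the method of Nash \cite{Na} and Gromov \cite{Gr}, and Wolff \cite{Wo} iterated small boundary perturbations to change integrals of the Poisson kernel. Descent paths as a substitute for convexity are familiar in the study of neural networks \cite{VBB}. The relation between moments of harmonic measure and integral means, and the submultiplicativity behind it, are due to Carleson and Jones \cite{CJ} and Makarov \cite{Ma}. The $L^2$ norm of the Poisson kernel also measures the ``active zone'' of a rough electrode \cite{Sa}.

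Section 2 contains the hypotheses and the variations that we use. Local minima are discussed in Section 3 and descent paths in Section 4. In Section 5 we compute the size of the corrugations. The last section gives examples, including the test problems of \cite{MT}.

\section{Preliminaries}

We identify $\mathbb{R}^2$ with $\mathbb{C}$. We write $B_r(z)$ for open discs, $B_r=B_r(0)$, $\mathbb{D}=B_1$ and $\mathbb{T}=\partial\mathbb{D}$. The letters $c,C$ denote positive constants. Throughout, we assume that:
\begin{itemize}
\item $D$ is convex or of class $\mathcal{C}^{1,1}$, and $\mathbb{C}\setminus\overline E$ is connected;
\item $f$ is H\"older continuous in $\overline D$;
\item $j\ge0$, $j(x,\cdot)$ is convex, and $j,\partial_2j,\partial_2^2j$ are continuous in $\overline E\times\mathbb{R}$.
\end{itemize}

As in \cite{MT}, $\mathcal{F}$ is the family of all $g\in\mathcal{C}^2(\overline D)$ such that
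\[
g>0\hbox{ on }\partial D,\qquad \nabla g\ne0\hbox{ on }\{g=0\},\qquad g<0\hbox{ on }\overline E.
\]
We put $K_g=\{g\le0\}$ and $\Gamma_g=\partial\Omega_g$. The set $\Gamma_g$ is a finite union of disjoint $\mathcal{C}^2$ Jordan curves. They are periodic trajectories of the Hamiltonian system $z'=i\nabla g(z)$, which is how the integral in (\ref{1.3}) is computed in \cite{MT}. By the implicit function theorem they depend continuously on $g$, so the topology of $\Omega_g$ is constant along paths in $\mathcal{F}$.

The control space $X=\mathcal{F}\times L^2(D)$ is open in $\mathcal{C}^2(\overline D)\times L^2(D)$. Local minima and paths refer to this norm. For $\xi=[g,u]\in X$, we write the state as
\[
y=Y+v,\qquad -\Delta Y=f,\qquad -\Delta v=g_+^2u,\qquad Y,v\in H^2(D)\cap H^1_0(D).
\]
Then $Y\in\mathcal{C}^2(D)$ and $v$ is harmonic in $\Omega_g$. The functionals $J_\epsilon$ and $P(\xi)=\int_{\Gamma_g}y^2d\sigma$ are continuous on $X$. We define
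\[
m_*=\inf\{J(Y+H);\ H\hbox{ harmonic polynomial}\}.
\]
By Runge's theorem, a function harmonic near $\overline E$ is a uniform limit on $\overline E$ of harmonic polynomials. Hence
\begin{equation}\label{lower}
J_\epsilon(\xi)\ge J(y)\ge m_*,\qquad \inf(\mathcal{P})\ge m_*.
\end{equation}

A \emph{variation} of $\xi$ is a pair $[h,\eta]\in\mathcal{C}_c^\infty(D;\mathbb{C})\times\mathcal{C}_c^\infty(D;\mathbb{R})$ such that $h$ is holomorphic and $\eta$ is harmonic near $K_g$, that is, in $\{g<c\}$ for some $c>0$. It is \emph{small} if $\|\nabla h\|_\infty<1$ and $\|h\|_\infty<\dist(\overline E,\Gamma_g)$.

\begin{proposition}\label{prop:T}
Let $[h,\eta]$ be a small variation of $\xi$ and $\Phi(z)=z+h(z)$. There is a pair $T(\xi;h,\eta)\in X$ with domain $\Phi(\Omega_g)$ and state $Y+(v+\eta)\circ\Phi^{-1}$. We have $T(\xi;0,0)=\xi$ and, for fixed $c$, the map $T$ is continuous in $(\xi,h,\eta)\in X\times\mathcal{C}^2\times\mathcal{C}^2$.
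\end{proposition}

\noindent\textbf{Proof.}
The map $\Phi$ is a diffeomorphism of $\overline D$, equal to the identity near $\partial D$, and $\Phi^{-1}(\overline E)\subset\Omega_g$. Thus $\tilde g=g\circ\Phi^{-1}\in\mathcal{F}$ and $\Omega_{\tilde g}=\Phi(\Omega_g)$. Put $\tilde v=(v+\eta)\circ\Phi^{-1}$ and
\[
R=-(\Delta\tilde v)\circ\Phi-\frac{g_+^2u}{\det\nabla\Phi},\qquad
\tilde u=\left(\frac{u}{\det\nabla\Phi}+\frac{R}{\max(g,c)^2}\right)\circ\Phi^{-1}.
\]
In $\{g<c\}$, $\Phi$ is conformal and $\eta$ is harmonic, so $R=0$ there. It follows that $-\Delta\tilde v=\tilde g_+^2\tilde u$ in $D$, and we take $T=[\tilde g,\tilde u]$. Continuity follows from that of $\xi\mapsto v\in H^2(D)$ and from the joint continuity, in $\mathcal{C}^2$, $H^2$ and $L^2$, of composition with $\mathcal{C}^2$ diffeomorphisms.\quad$\Box$

\medskip
Fix $\beta\in\mathcal{C}_c^\infty(D)$ with $0\le\beta\le1$ and $\beta=1$ near $K_g$. For a harmonic polynomial $H$, the pair $[g,u_H]=T([g,0];0,\beta H)$ has the state $Y+\beta H$. Therefore
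\begin{equation}\label{segment}
[g,(1-s)u+su_H]\quad\hbox{has the state}\quad(1-s)y+s(Y+H)\hbox{ on }K_g.
\end{equation}

We now introduce the elementary corrugation. Fix a smooth $\chi$ with $\chi=0$ on $[0,1/4]$ and $\chi=1$ on $[1/2,\infty)$. Let $\zeta\in\Gamma_g$, let $\nu\in\mathbb{T}$ be the outer normal at $\zeta$, and put $a=\zeta+r\nu$. For small $r>0$ we have $\dist(a,K_g)=r$, and
\[
h_{\zeta,r}(z)=-\beta(z)\chi\Big(\frac{|z-a|}{r}\Big)\frac{r^2\nu^2}{z-a},\qquad
\eta_{\zeta,r}(z)=\beta(z)\chi\Big(\frac{|z-a|}{r}\Big)\re\frac{r^2\nu^2}{(z-a)^2}
\]
is a variation with $\eta_{\zeta,r}=\re h_{\zeta,r}'$ near $K_g$. On the supports, $r+|z-\zeta|\le9|z-a|$. Hence
\begin{equation}\label{decay}
|h_{\zeta,r}|\le\frac{C_0r^2}{r+|z-\zeta|},\qquad
|\nabla h_{\zeta,r}|+|\eta_{\zeta,r}|\le\frac{C_0r^2}{(r+|z-\zeta|)^2}+O(r^2),
\end{equation}
where $C_0$ is absolute and the last term comes from $\nabla\beta$. Both functions are $O(r^2)$ in $\mathcal{C}^1(\overline E)$. Let $z(\cdot)$ be the arclength parametrization with $z(0)=\zeta$, $z'(0)=i\nu$. Then $z(rs)-a=r\nu(is-1)+O(r^2s^2)$, so that, locally uniformly in $s\in\mathbb{R}$,
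\begin{equation}\label{profile}
h_{\zeta,r}'(z(rs))\to w(s):=(1-is)^{-2}\quad\hbox{as }r\to0.
\end{equation}

\begin{remark}\label{rem:shift}
Suppose that the weight in (\ref{1.4}) is $(g+\epsilon)_+^2$. The compact sets $\{g\le-\epsilon\}\cup\overline E$ and $\Gamma_g$ are disjoint. Any $v\in\mathcal{C}_c^2(D)$ that is harmonic near the first one comes from a bounded control. Taking $v=H$ near the first set and $v=-Y$ near the second, we see that the infimum over $u$ is at most $m_*$, for every $g\in\mathcal{F}$. The cost is convex in $u$, so a local minimizer has cost at most $m_*$. Perturbations of $v$ supported near $\Gamma_g$ show that it also satisfies $y=0$ on $\Gamma_g$. However, $y$ need not solve (\ref{1.2}) in $\Omega_g$. This is why we work with $g_+^2$.
\end{remark}

\section{The penalized problem and its local minima}

It is useful to allow a general penalty $\Psi\in\mathcal{C}^2(\mathbb{R})$:
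\[
J_\epsilon^\Psi(\xi)=J(y)+\frac1\epsilon\int_{\Gamma_g}\Psi(y)\,d\sigma.
\]
We start with a necessary condition of Legendre type. Where it fails, there are infinitely many unstable directions.

\begin{proposition}\label{prop:legendre}
Let $\xi\in X$ and assume that $\Psi'(y)^2>\Psi(y)\Psi''(y)$ at some point of $\Gamma_g$. For every $N$, there are variations $[h_k,\eta_k]$, $1\le k\le N$, such that
\[
t\in\mathbb{R}^N\mapsto J_\epsilon^\Psi\Big(T\big(\xi;\textstyle\sum t_kh_k,\sum t_k\eta_k\big)\Big)
\]
is of class $\mathcal{C}^2$ near $0$ and has a negative definite Hessian at $0$. In particular, $\xi$ is not a local minimizer.
\end{proposition}

\noindent\textbf{Proof.}
By Proposition \ref{prop:T}, the cost of $T(\xi;h,\eta)$ is
\begin{equation}\label{cost}
J\big(Y+(v+\eta)\circ\Phi^{-1}\big)
+\frac1\epsilon\int_{\Gamma_g}\Psi(y+\eta+Y\circ\Phi-Y)\,|1+h'|\,d\sigma.
\end{equation}
The differentiability follows, since $v$ is smooth near $\overline E$ and $Y\in\mathcal{C}^2(D)$. We have
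\begin{equation}\label{modulus}
|1+th'|=1+t\re h'+\tfrac12t^2(\im h')^2+O(t^3).
\end{equation}
Thus the second derivative of (\ref{cost}) along $[th,t\eta]$, at $t=0$, is the quadratic form
\[
Q_E+\frac1\epsilon\int_{\Gamma_g}\Big[\Psi''(y)\dot y^2+2\Psi'(y)\dot y\re h'
+\Psi(y)(\im h')^2+\Psi'(y)\nabla^2Y(h,h)\Big]d\sigma.
\]
Here $\dot y=\eta+\nabla Y\cdot h$, and the contribution $Q_E$ of $J$ satisfies
$|Q_E|\le C(\|h\|_{\mathcal{C}^1(\overline E)}+\|\eta\|_{\mathcal{C}^1(\overline E)})^2$.

The hypothesis holds on an arc, and it says that a discriminant is positive. We can therefore choose distinct $\zeta_1,\dots,\zeta_N\in\Gamma_g$ and real numbers $b_k$ with
\[
q_k:=\Psi''(y(\zeta_k))b_k^2+2\Psi'(y(\zeta_k))b_k+\Psi(y(\zeta_k))<0.
\]
Take $h_k=h_{\zeta_k,r}$ and $\eta_k=b_k\eta_{\zeta_k,r}$. By (\ref{decay}), the terms containing an undifferentiated $h_k$ contribute $O(r^2)$ to the Hessian. So do $Q_E$ and the off-diagonal entries. Since $\int_{\mathbb{R}}w^2ds=0$ and $\int_{\mathbb{R}}|w|^2ds=\pi/2$, relations (\ref{decay}), (\ref{profile}) and dominated convergence give
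\[
\frac1r\int_{\Gamma_g}(\re h_k')^2d\sigma\to\frac\pi4,\qquad
\frac1r\int_{\Gamma_g}(\im h_k')^2d\sigma\to\frac\pi4.
\]
The Hessian is thus $\frac{\pi r}{4\epsilon}\operatorname{diag}(q_1,\dots,q_N)+o(r)$. It is negative definite for small $r$.\quad$\Box$

\begin{proposition}\label{prop:local}
Let $\epsilon>0$. A pair $\xi=[g,u]$ is a local minimizer of $J_\epsilon$ if and only if $J_\epsilon(\xi)=m_*$. In this case $y=0$ on $\Gamma_g$ and $\Omega_g$ is a global solution of $(\mathcal{P})$. Otherwise there is a path $\xi(t)$, $0\le t\le1$, with $\xi(0)=\xi$ and $J_\epsilon(\xi(t))<J_\epsilon(\xi)$ for $t>0$.
\end{proposition}

\noindent\textbf{Proof.}
If $J_\epsilon(\xi)=m_*$, then (\ref{lower}) shows that $\xi$ is a global minimizer and $P(\xi)=0$. Hence $y=y_{\Omega_g}$ in $\Omega_g$ and $J(y_{\Omega_g})=m_*\le\inf(\mathcal{P})$.

Let $J_\epsilon(\xi)>m_*$. For $\Psi(s)=s^2$ we have $\Psi'^2-\Psi\Psi''=2s^2$. So, if $P(\xi)>0$, Proposition \ref{prop:legendre} applies with $N=1$. Choosing the sign of the variation so that the first derivative is nonpositive, we obtain the path.

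If $P(\xi)=0$, then $J(y)>m_*$, and we choose $H$ with $J(Y+H)<J(y)$. Along (\ref{segment}) the cost is at most $(1-s)J(y)+sJ(Y+H)+Cs^2/\epsilon$. This is less than $J(y)$ for small $s>0$.\quad$\Box$

\medskip
Adding a perimeter term allows other local minimizers, but they satisfy a pointwise bound that is independent of the data and of the topology.

\begin{corollary}\label{cor:perimeter}
Let $\alpha>0$. Every local minimizer of $J_\epsilon(g,u)+\alpha\,\sigma(\Gamma_g)$ satisfies
\[
\|y-y_{\Omega_g}\|_{L^\infty(\Omega_g)}\le\sqrt{\alpha\epsilon}.
\]
\end{corollary}

\noindent\textbf{Proof.}
Proposition \ref{prop:legendre} with $\Psi(s)=s^2+\alpha\epsilon$ gives $4y^2\le2(y^2+\alpha\epsilon)$ on $\Gamma_g$. We conclude by the maximum principle.\quad$\Box$

\begin{remark}\label{rem:psi}
Proposition \ref{prop:local} and its proof hold for any $\Psi$ such that $\Psi(0)=0$, and $\Psi>0$, $(\log\Psi)''<0$ outside $0$. This includes $|s|^p$, $p\ge2$, and $\cosh s-1$. Example 3 in Section 6 shows that the conclusion fails for suitable data as soon as $(\log\Psi)''>0$ somewhere. It also shows that the bound in Corollary \ref{cor:perimeter} is optimal.
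\end{remark}

\begin{remark}
In \cite{MT}, $g$ may also be required to vanish at finitely many given points. The results of this section remain true under this constraint. Choose the $\zeta_k$ away from these points, and subtract from $h_k$ the product of $\beta$ and the interpolation polynomial of $h_k$ at them. Then $\Phi$ fixes the points, and the correction is $O(r^2)$ in $\mathcal{C}^1$.
\end{remark}

\section{Sublevel sets and descent paths}

We now corrugate the whole boundary. This makes the penalization term as small as we wish, almost without changing the state in $E$, and it can be done continuously in parameters.

\begin{proposition}\label{prop:corrugation}
Let $\Lambda$ be a compact cube or a point, $\xi_0:\Lambda\to X$ a continuous map and $\theta>0$. There is a homotopy $\xi_t:\Lambda\to X$, $0\le t\le1$, with states $y_t$, such that at every point of $\Lambda$
\begin{equation}\label{corr}
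\|y_t-y_0\|_{\mathcal{C}(\overline E)}\le\theta,\qquad
P(\xi_t)\le P(\xi_0)+\theta,\qquad P(\xi_1)\le\theta.
\end{equation}
\end{proposition}

\noindent\textbf{Proof.}
It is enough to prove this with the last inequality replaced by
\begin{equation}\label{contract}
P(\xi_1)\le q_0P(\xi_0)+\theta,
\end{equation}
for an absolute constant $q_0<1$. Indeed, we then choose $N$ with $q_0^N\max_\Lambda P(\xi_0)\le\theta/2$ and concatenate $N$ such homotopies, each with tolerance $\theta/(2N)$.

Write $\xi_0=[g,u]$ and $y=y_0$, omitting the parameter $\lambda\in\Lambda$. The sets $\Gamma_g$ form a locally trivial bundle over $\Lambda$, which is trivial because $\Lambda$ is contractible. So we can number their components $\Gamma^l$ and select a point on each, continuously in $\lambda$. Solving $z'=i\nabla g/|\nabla g|$ from these points gives arclength parametrizations $z_l$ and lengths $L_l$ that are continuous in $\lambda$. By compactness, we may use one cut-off $\beta$, and all the estimates below are uniform in $\lambda$.

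For large $n$, put $r_l=L_l/n$, take the nodes $\zeta_{lk}=z_l(kr_l)$, $0\le k<n$, and define
\[
h_n=\sum_{l,k}h_{\zeta_{lk},r_l},\qquad
\eta_n=-\sum_{l,k}y(\zeta_{lk})\,\eta_{\zeta_{lk},r_l}.
\]
For fixed $n$ these are variations, continuous in $\lambda$, with a constant $c$ independent of $\lambda$. They are $O(1/n)$ in a fixed neighborhood of $\overline E$.

There is $\rho_0>0$ such that any disc $B_{\rho_0}(z)$ meets at most one $\Gamma^l$, and the arc distance between two points of $\Gamma^l$ in this disc is at most twice their distance. The nodes outside $B_{\rho_0}(z)$ contribute $O(1/n)$ to $h_n$, $\nabla h_n$, $\eta_n$ at $z$. Of those inside, at most $9M$ are within $Mr_l$ of $z$, for any $M\ge1$. Summing (\ref{decay}) over dyadic annuli, we get
\[
\|h_n\|_\infty=O\Big(\frac{\log n}{n}\Big),\qquad \|\nabla h_n\|_\infty\le C_1+O(1/n),
\]
with $C_1$ absolute. In the same way, the nodes farther than $Mr_l$ from $z$ contribute $O(1/M+1/n)$ to $\nabla h_n(z)$ and $\eta_n(z)$. For the remaining nodes we use (\ref{profile}) and the uniform continuity of $y$. Letting $n\to\infty$ and then $M\to\infty$, we find, uniformly in $s$,
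\[
h_n'(z_l(r_ls))=W(s)+o(1),\qquad
\eta_n(z_l(r_ls))=-y(z_l(r_ls))\re W(s)+o(1).
\]
Here, by the Poisson summation formula,
\[
W(s)=\sum_{k\in\mathbb{Z}}w(s-k)=4\pi^2\sum_{k\ge1}ke^{-2\pi k}e^{2\pi iks}.
\]

For $0\le t\le1/(2C_1)$ and large $n$, the variation $[th_n,t\eta_n]$ is small. We use the integral in (\ref{cost}) and average over the periods of $W$. Uniformly in $t$, this gives
\[
P\big(T(\xi_0;th_n,t\eta_n)\big)\to q(t)P(\xi_0),\qquad
q(t)=\int_0^1(1-t\re W)^2|1+tW|\,ds.
\]
The functions $W$ and $W^2$ have mean zero. By (\ref{modulus}),
\[
q(t)=1+t^2\int_0^1\Big[\tfrac12(\im W)^2-(\re W)^2\Big]ds+O(t^3)
=1-\frac{t^2}{4}\int_0^1|W|^2ds+O(t^3).
\]
Hence there is an absolute $t_0\in(0,1/(2C_1)]$ with $q\le1$ on $[0,t_0]$ and $q_0:=q(t_0)<1$. For large $n$, the homotopy $\xi_t=T(\xi_0;tt_0h_n,tt_0\eta_n)$ satisfies (\ref{contract}) and the first two inequalities in (\ref{corr}).\quad$\Box$

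\begin{proposition}\label{prop:homotopy}
For every $\epsilon>0$ we have $\inf_XJ_\epsilon=m_*$. For every $m>m_*$, the inclusion of $X_m=\{J_\epsilon<m\}$ in $X$ is a weak homotopy equivalence. In particular, each path component of $X$ meets $X_m$ in a nonempty, path connected set.
\end{proposition}

\noindent\textbf{Proof.}
Let $\Lambda=[0,1]^k$, $k\ge0$, and let $\xi:\Lambda\to X$ be continuous, with $\xi(\partial\Lambda)\subset X_m$. By \cite{Ha}, Section 4.1, it suffices to deform $\xi$ into a map with values in $X_m$, keeping the image of $\partial\Lambda$ in $X_m$. The case $k=0$ and (\ref{lower}) then also give the infimum.

Choose $m'<m$ and a harmonic polynomial $H$ with $J(Y+H)\le m'$ and $J_\epsilon(\xi)\le m'$ on $\partial\Lambda$. Let $\xi_0(\lambda,s)$, $0\le s\le1$, be the segment (\ref{segment}) starting from $\xi(\lambda)$, and apply Proposition \ref{prop:corrugation} on $\Lambda\times[0,1]$. The functional $J$ is convex, and Lipschitz on bounded subsets of $\mathcal{C}(\overline E)$. Thus, for $\theta\le1$,
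\begin{align*}
J_\epsilon(\xi_t(\lambda,0))&\le J_\epsilon(\xi(\lambda))+C\theta,\\
J_\epsilon(\xi_1(\lambda,s))&\le(1-s)J_\epsilon(\xi(\lambda))+sm'+C\theta,
\end{align*}
with $C$ independent of $\theta$. Take $C\theta<m-m'$. The required deformation is $\xi_t(\cdot,0)$, $0\le t\le1$, followed by $\xi_1(\cdot,s)$, $0\le s\le1$.\quad$\Box$

\begin{corollary}\label{cor:path}
If $J_\epsilon(\xi)>m_*$, there is a path $[0,\infty)\to X$, starting at $\xi$, along which $J_\epsilon$ is strictly decreasing and tends to $m_*$.
\end{corollary}

\noindent\textbf{Proof.}
Put $m_0=J_\epsilon(\xi)$ and take the path $\xi(t)$ of Proposition \ref{prop:local}. Choose $m_0>m_1>m_2>\cdots\to m_*$ with $\xi(1)\in X_{m_1}$. By Proposition \ref{prop:homotopy}, we can extend the path to each $[n,n+1]$, $n\ge1$, inside $X_{m_n}$ and with $\xi(n+1)\in X_{m_{n+1}}$. The function $M(t)=\sup_{s\ge t}J_\epsilon(\xi(s))$ is continuous and nonincreasing. It is less than $m_0$ for $t>0$ and tends to $m_*$. Hence
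\[
m(t)=m_0-(1-e^{-t})(m_0-M(t))
\]
decreases strictly from $m_0$ to $m_*$, and $m(t)>J_\epsilon(\xi(t))$ for $t>0$.

We now raise the cost to exactly $m(t)$. A partition of unity in $t$ gives a continuous family of cut-offs $\beta_t$ for $\xi(t)$. The pair $T(\xi(t);0,s\beta_t)$ has the same domain as $\xi(t)$, and its state there is increased by the constant $s$. Its cost $F(t,s)$ is continuous, strictly convex in $s$, and tends to infinity with $|s|$, locally uniformly in $t$. Replacing $s$ by $-s$ if necessary, we may assume $\partial_sF(0,0)\ge0$. Then $F(t,s)=m(t)$ has a unique solution $s(t)\ge0$, and $s(0)=0$. The function $s(t)$ is locally bounded and has a closed graph, so it is continuous. The path $T(\xi(t);0,s(t)\beta_t)$ has the required properties.\quad$\Box$

\begin{remark}
The suboptimality argument of \cite{MT}, Proposition 3.1, bounds the penalized infimum from above by $\inf(\mathcal{P})$. Example 1 in Section 6 shows that the gap may be positive, and by Proposition \ref{prop:homotopy} it does not depend on $\epsilon$. We make no claim that a gradient algorithm follows the paths constructed here.
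\end{remark}

\section{The size of the corrugations}

For a $\mathcal{C}^2$ domain $\Omega$, let $\rho(\Omega)$ be the largest $\delta$ such that every boundary point is touched by an interior and by an exterior disc of radius $\delta$. If $\rho(\Omega)\ge\delta$, the open normal segments of half-length $\delta$ are disjoint. Computing the area that they sweep, we get
\begin{equation}\label{length}
2\delta\,\sigma(\partial\Omega\cap B_s(z))\le\pi(s+\delta)^2.
\end{equation}
Let $m_{sc}$ be the infimum in $(\mathcal{P})$ over the simply connected admissible domains. For $m_*<m<m_{sc}$, the coarsest scale at which such a domain can have penalized cost below $m$ is
\[
\delta_m(\epsilon)=\sup\{\rho(\Omega_g);\ [g,u]\in X,\ \Omega_g\hbox{ simply connected},\ J_\epsilon(g,u)<m\}.
\]

We shall use the theorems of Koebe, Kellogg and Beurling, see \cite{GM}. Let $S$ be the class of univalent functions in $\mathbb{D}$ with $\varphi(0)=0$, $\varphi'(0)=1$. We take the universal integral means spectrum in its uniform form:
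\[
\mathcal{B}(t)=\inf\Big\{b\ge0;\ \sup_{\varphi\in S}\,\sup_{0<r<1}\,(1-r)^b\int_0^{2\pi}|\varphi'(re^{i\theta})|^td\theta<\infty\Big\}.
\]
It is finite and convex, with $\mathcal{B}(0)=0$, and hence nonincreasing on $[-1,0]$. Kayumov \cite{Ka} constructed a univalent function showing that $\mathcal{B}(-1)\ge0.127$. So there is a unique $\gamma_*\in(0,1)$ with
\[
\mathcal{B}(\gamma_*-1)=\gamma_*.
\]
Put $e_\varphi(z)=(1-|z|)|\varphi'(z)|$. For $\gamma\in(0,1)$ we have
\begin{equation}\label{area}
\sup_{\varphi\in S}\int_{\mathbb{D}}e_\varphi^{\gamma-1}dx\quad
\hbox{is finite if }\gamma>\gamma_*\hbox{ and infinite if }\gamma<\gamma_*.
\end{equation}
The first assertion follows by integration in $r$. For the second, the integral means increase with $r$, so a finite supremum implies $\mathcal{B}(\gamma-1)\le\gamma$.

\begin{proposition}\label{prop:upper}
Let $\gamma_*<\gamma<1$, let $\Omega$ be a $\mathcal{C}^2$ Jordan domain with $\rho(\Omega)\ge\delta$, and put $d=\dist(\cdot,\partial\Omega)$. If $\eta\in\mathcal{C}(\overline\Omega)$ is harmonic in $\Omega$, $x_0\in\Omega$ and $d(x_0)\ge8\delta$, then
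\[
\eta(x_0)^2\le C_\gamma\,d(x_0)^{\gamma-1}\delta^{-\gamma}\int_{\partial\Omega}\eta^2d\sigma.
\]
\end{proposition}

\noindent\textbf{Proof.}
Let $\varphi:\mathbb{D}\to\Omega$ be conformal with $\varphi(0)=x_0$, and extend $G=-\log|\varphi^{-1}|$ by zero. The Poisson kernel is $|\nabla G|/2\pi$. By the Cauchy--Schwarz inequality, it suffices to bound $\int_{\partial\Omega}|\nabla G|^2d\sigma$.

Let $B_\delta(a)$ be the exterior disc at $\zeta\in\partial\Omega$. We compare $G$ with a multiple of $\log(|z-a|/\delta)$ in $\delta<|z-a|<2\delta$, and then use that $G^2$ is subharmonic outside $x_0$:
\[
|\nabla G(\zeta)|^2\le C\delta^{-2}\sup_{B_{3\delta}(\zeta)}G^2\le C\delta^{-4}\int_{B_{4\delta}(\zeta)}G^2dx.
\]
If $d(\varphi(z))<4\delta$, Koebe's theorems give $e_\varphi(z)\le16\delta$ and $|\varphi(z)-x_0|\ge|\varphi'(0)|/8$. The latter implies $|z|\ge1/10$, so that $G(\varphi(z))\le C(1-|z|)$. By Fubini's theorem, (\ref{length}) and a change of variables,
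\[
\int_{\partial\Omega}|\nabla G|^2d\sigma\le\frac{C}{\delta^3}\int_{\{d<4\delta\}}G^2dx
\le\frac{C}{\delta^3}\int_{\{e_\varphi\le16\delta\}}e_\varphi^2dx
\le\frac{C}{\delta^\gamma}\int_{\mathbb{D}}e_\varphi^{\gamma-1}dx.
\]
By (\ref{area}), the last integral is at most $C_\gamma|\varphi'(0)|^{\gamma-1}\le C_\gamma d(x_0)^{\gamma-1}$.\quad$\Box$

\medskip
The next result shows that the exponent is optimal at every small scale.

\begin{proposition}\label{prop:lowerV}
Let $0<\gamma<\gamma_*$. There are $c_0,c_\gamma>0$ such that, for all small $\delta$, there is a smooth Jordan domain $V$ with
\[
B_{c_0}\subset V\subset\mathbb{D},\qquad\rho(V)\ge c_\gamma\delta,\qquad
\int_{\mathbb{T}}|\varphi'|^{-1}d\theta\ge\delta^{-\gamma}.
\]
Here $\varphi:\mathbb{D}\to V$ is conformal, $\varphi(0)=0$ and $\varphi'(0)>0$.
\end{proposition}

\noindent\textbf{Proof.}
Fix $\mu\in(\gamma,\gamma_*)$.

\emph{Step 1: choice of a conformal map.}
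For a dyadic interval $I\subset I_0=[0,1)$, let $z_I$ be the point at height $|I|$ above its midpoint, and put $d_I=d_I(\phi)=|I||\phi'(z_I)|$. Let $\mathcal{U}$ be the class of univalent functions $\phi$ in the upper half-plane with $d_{I_0}=1$. By the distortion theorem, the values of $d_I$ for an interval and for its parent are comparable. Thus
\[
Z_n=\sup_{\phi\in\mathcal{U}}\sum_{|I|\ge2^{-n}}|I|^2d_I^{\mu-1}<\infty.
\]
The sum over all $I$ is comparable to the integral of $(\im z\,|\phi'(z)|)^{\mu-1}$ over $(0,1)^2$. The images of this square under finitely many M\"obius maps of the half-plane onto $\mathbb{D}$ cover $\mathbb{D}$. Composing $\varphi\in S$ with these maps and normalizing, we deduce from (\ref{area}) that $Z_n\to\infty$.

For $\delta<1$, let $\mathcal{S}(\phi)$ be the family of maximal dyadic intervals with $d_I\le\delta$. They satisfy $d_I\ge c\delta$. The intervals contained in none of them contribute at most $2\delta^{\mu-1}$ to the sum. Those contained in a given $I\in\mathcal{S}(\phi)$ contribute at most $|I|^2d_I^{\mu-1}Z_n$, by an affine change of variable. Hence
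\[
Z_n\le2\delta^{\mu-1}+Z_n\sup_{\phi\in\mathcal{U}}\sum_{I\in\mathcal{S}(\phi)}|I|^2d_I^{\mu-1}.
\]
The last supremum must be at least $1$. So there is $\phi\in\mathcal{U}$ with
\begin{equation}\label{stop}
\sum_{I\in\mathcal{S}(\phi)}|I|^2\ge c\delta^{1-\mu}.
\end{equation}

\emph{Step 2: passage to a bounded domain.}
Let $R=(-1,2)\times(0,2)$ and $z_*=\frac12+3i$. The one-quarter theorem in $B_1(z_*)$ gives $|\phi-\phi(z_*)|\ge c$ in $R$. For a small absolute $c_1$, the function
\[
\phi_1=\frac{c_1}{\phi-\phi(z_*)}-\frac{c_1}{\phi(z_{I_0})-\phi(z_*)}
\]
maps $R$ conformally onto a domain $U\subset\mathbb{D}$, with $|\phi_1'|\le|\phi'|$ and $d_{I_0}(\phi_1)\ge c$. Each member of $\mathcal{S}(\phi)$ lies in a member of $\mathcal{S}(\phi_1)$, so (\ref{stop}) holds for $\phi_1$. The intervals shorter than $\delta$ contribute at most $\delta$ to the sum. For small $\delta$, (\ref{stop}) thus holds for the finite family $\mathcal{S}=\{I\in\mathcal{S}(\phi_1);\ |I|\ge\delta\}$.

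For $I\in\mathcal{S}$, put $w_I=\phi_1(z_I)$. We have $c\delta\le d_I(\phi_1)\le\delta$, and the discs $B_{|I|/2}(z_I)$ are disjoint. By Koebe's theorems, the points $w_I$ are $c\delta$-separated and $\dist(w_I,\partial U)\le C\delta$.

Join $z_{I_0}$ to $z_I$ by a horizontal segment followed by a vertical one, and let $\pi_I$ be the image of this path under $\phi_1$. The vertical segment lies on a radius of the disc $B_1(\re z_I+i)\subset R$. Hence the hyperbolic length of $\pi_I$ in $U$ (with curvature $-1$) is at most $\log(1/|I|)+C$. Every point of $\pi_I$ is at bounded hyperbolic distance from some $\phi_1(z_{I'})$ with $I'\supset I$. By the maximality of $I$, it follows that $\dist(\pi_I,\partial U)\ge c\delta$.

\emph{Step 3: smoothing.}
Fix $M\ge1$ so large that $\kappa=\coth(M/2)$ satisfies $\mu-2(\kappa-1)>\gamma$. From now on the constants may depend on $M$. Let $A$ be the union of the hyperbolic discs of $U$ of radius $M$ centered on the paths $\pi_I$. This set is connected, contains a disc $B_{c_0}$, and satisfies $\dist(A,\partial U)\ge4\tau$ with $\tau=c\delta$.

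Tile the plane by closed regular hexagons of diameter $\tau$. Take the union of those that meet the $\tau$-neighborhood of $A$, and fill its holes. The resulting set lies in $U$, since $U$ is simply connected. Its boundary is a Jordan polygon, since only three tiles meet at a vertex. Round the corners by a fixed rule within distance $\tau/10$ of the vertices. We obtain a smooth Jordan domain $V$ with $A\subset V\subset U$ and $\rho(V)\ge c\tau$.

By the Schwarz lemma, on $\pi_I$ the hyperbolic metric of $V$ is at most $\kappa$ times that of $U$. Therefore $1-|\varphi^{-1}(w_I)|\ge c|I|^\kappa$.

\emph{Step 4: the integral.}
Let $\Sigma_I\subset\mathbb{T}$ be the preimage under $\varphi$ of the part of $\partial V$ within distance $2\dist(w_I,\partial V)\le C\delta$ of $w_I$. By Beurling's projection theorem, this part has harmonic measure at least $c$ at $w_I$. Since the Poisson kernel of $\mathbb{D}$ at $z$ is at most $C/(1-|z|)$, we get $|\Sigma_I|\ge c|I|^\kappa$. The sets $\Sigma_I$ have bounded overlap, because the $w_I$ are separated, and $\int_{\Sigma_I}|\varphi'|d\theta\le C\delta$ by (\ref{length}). By (\ref{stop}) and the Cauchy--Schwarz inequality,
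\[
\delta^{2\kappa-2}\delta^{1-\mu}\le C\sum_{I\in\mathcal{S}}|I|^{2\kappa}
\le C\sum_{I\in\mathcal{S}}|\Sigma_I|^2\le C\delta\int_{\mathbb{T}}|\varphi'|^{-1}d\theta.
\]
The choice of $\kappa$ ends the proof.\quad$\Box$

\begin{proposition}\label{prop:scale}
If $m_*<m<m_{sc}$, then
\[
\lim_{\epsilon\to0}\frac{\log\delta_m(\epsilon)}{\log\epsilon}=\frac1{\gamma_*}.
\]
\end{proposition}

\noindent\textbf{Proof.}
Let $\gamma_*<\gamma<\gamma'<1$ and $\delta=\epsilon^{1/\gamma'}$. Suppose that, for a sequence $\epsilon\to0$, there are pairs with $\Omega=\Omega_g$ simply connected, $\rho(\Omega)\ge\delta$ and $J_\epsilon<m$. Then $\delta^{-\gamma}P\le m\epsilon\delta^{-\gamma}\to0$. By Proposition \ref{prop:upper}, $y-y_\Omega\to0$ uniformly on each compact $E'\subset E$. Since $j\ge0$ and $|y_\Omega|\le2\|Y\|_\infty$, we get
\[
m>J(y)\ge J(y_\Omega)-C|E\setminus E'|-o(1)\ge m_{sc}-C|E\setminus E'|-o(1).
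\]
This is false for $E'$ large. Thus $\delta_m(\epsilon)\le\epsilon^{1/\gamma'}$ for small $\epsilon$.

Conversely, let $0<\gamma<\gamma_*$ and choose $H$, $m'$ with $J(Y+H)<m'<m$. A level curve of the exterior Riemann map of $\overline E$ bounds an analytic Jordan domain $\Omega_0$ with $\overline E\subset\Omega_0\subset\subset D$. A conformal map $F_0:\mathbb{D}\to\Omega_0$ is univalent near $\overline{\mathbb{D}}$. With $V$, $\varphi$ from Proposition \ref{prop:lowerV}, put
\[
\varphi_N(z)=\varphi(z^N)^{1/N},\qquad F=F_0\circ\varphi_N,\qquad\Omega=F(\mathbb{D}),
\]
where $\varphi_N'(0)>0$. The function $\varphi_N$ maps $\mathbb{D}$ conformally onto $\{z;\ z^N\in V\}$, which lies between the discs of radii $c_0^{1/N}$ and $1$. Hence $\overline E\subset\Omega$ for large $N$. As $N\to\infty$, we have $F^{-1}\to F_0^{-1}$ by the kernel theorem and $y_\Omega\to y_{\Omega_0}$ by the maximum principle. Both limits are uniform on $\overline E$ and with respect to $V$.

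On $\mathbb{T}$, let $b=(Y+H)\circ F_0$, and let $p$ be the multiple of $|\varphi'|^{-1}$ with mean value $1$. Let $\eta$ be harmonic in $\Omega$ with
\[
\eta(F(z))=b(z)p(z^N),\quad z\in\mathbb{T}.
\]
The positive measure $p(z^N)d\theta$ gives mass $2\pi/N$ to each arc of length $2\pi/N$. So the Poisson integral of $b(z)p(z^N)$ tends to that of $b$, which is $(Y+H-y_{\Omega_0})\circ F_0$. The convergence is uniform on compact subsets of $\mathbb{D}$ and with respect to $V$. Therefore $y_\Omega+\eta\to Y+H$ on $\overline E$, and we can fix $N$, independent of $\delta$, such that $J(y_\Omega+\eta)<m'$.

The curve $\partial\Omega$ is obtained from $\partial V\subset\{c_0\le|z|\le1\}$ by the branches of the fixed map $F_0(z^{1/N})$. Hence $\rho(\Omega)\ge c\delta$ for small $\delta$, and $|F'(z)|\le C|\varphi'(z^N)|$ on $\mathbb{T}$. It follows that
\[
\int_{\partial\Omega}\eta^2d\sigma\le C\int_{\mathbb{T}}p^2|\varphi'|d\theta
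=4\pi^2C\Big(\int_{\mathbb{T}}|\varphi'|^{-1}d\theta\Big)^{-1}\le C'\delta^\gamma.
\]
By Walsh's theorem \cite{Wa}, a function continuous on a closed Jordan domain and harmonic inside is a uniform limit of harmonic polynomials. Let $H_1$ be such a polynomial, close enough to $y_\Omega+\eta-Y$, and take $g\in\mathcal{F}$ with $K_g=\overline\Omega$. Then $J_\epsilon(g,u_{H_1})\le m'+2C'\delta^\gamma/\epsilon$. This is less than $m$ if $\delta$ is a small fixed multiple of $\epsilon^{1/\gamma}$. Thus $\delta_m(\epsilon)\ge c\epsilon^{1/\gamma}$ for small $\epsilon$. It remains to let $\gamma$ and $\gamma'$ tend to $\gamma_*$.\quad$\Box$

\begin{remark}
Convexity and the bound $|\varphi'(z)|\ge(1-|z|)/8$ in $S$ give
\[
\tfrac12\mathcal{B}(-1)\le\gamma_*\le\frac{\mathcal{B}(-1)}{1+\mathcal{B}(-1)}.
\]
By \cite{Ka}, $1/\gamma_*<16$. The uniform estimate $\mathcal{B}(-1)<1/4$ of the recent preprint \cite{OA}, which we use only in this remark, gives $1/\gamma_*>5$. So, for small $\epsilon$, a descent through simply connected domains reaches the level $m$ only after forming details smaller than $\epsilon^5$.
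\end{remark}

\section{Examples}

In all the examples, $E=B_{1/2}$.

\medskip
\textbf{Example 1.}

We take the data of the first two tests in \cite{MT}, with $D=(-3,3)^2$ and $j=(y-y_d)^2$.

In the first test, $f=1$ and $y_d=\frac1{16}-(x_1-\frac12)^2-(x_2-\frac12)^2$. The mean of $y_d$ on $E$ is $-9/16$ and $y_\Omega\ge0$. So the mean $a$ of $y_\Omega-y_d$ is at least $9/16$, and
\[
J(y_\Omega)=J(y_\Omega-a)+|E|a^2\ge m_*+\frac\pi4\Big(\frac9{16}\Big)^2.
\]
By Proposition \ref{prop:local}, problem (\ref{1.3})--(\ref{1.4}) has no local minimizer, for any $\epsilon$. Moreover $m_*<m_{sc}$, so Proposition \ref{prop:scale} applies.

In the second test, $f=4$, $y_d=1-|x|^2$ and $m_*=0$. This value is attained with $g=|x|^2-1$ and $v=\beta(y_d-Y)$. Any local minimizer has $y=y_d$ in $E$, hence in $\Omega_g$ by analyticity, and $y=0$ on $\Gamma_g$. Its domain is therefore the unit disc. A configuration with a positive penalization term, like the one with two holes computed in \cite{MT}, is not a local minimizer of the continuous problem, for either weight.

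\medskip
\textbf{Example 2.}

Here the penalization removes a local minimum of $(\mathcal{P})$. Let $D=B_3$ and let $Y\in\mathcal{C}_c^\infty(D)$ be radial, with $f=-\Delta Y$ and $j=(y-Y)^2$. Assume that the profile $Y(r)$ has a strict local minimum $Y(1)=1$, and that $Y(2)=0$. Then $B_2$ has cost zero. If $\partial\Omega$ is close to $\mathbb{T}$ and $\Omega\ne B_1$, the harmonic function $Y-y_\Omega$ is greater than $1$ in $\Omega$. So $B_1$ is a strict local minimizer of $(\mathcal{P})$, with cost $|E|>0$.

Consider the pairs with $g=|x|^2-R^2$ and $v=-A\beta$. Their cost is $|E|A^2+2\pi R(Y(R)-A)^2/\epsilon$, and its minimum in $A$ is
\[
Y(R)^2\Big(\frac1{|E|}+\frac{\epsilon}{2\pi R}\Big)^{-1}.
\]
For small $\epsilon$, this has a local minimum at some $R_\epsilon\to1$, and the corresponding pair has $P>0$. At this pair, the first derivative of (\ref{cost}) is a linear functional of $[h,\eta]$ that is invariant under rotations. Averaging over rotations reduces any variation, near $K_g$, to $h=az$ and a constant $\eta$, for which the derivative vanishes. The pair is thus stationary for all variations. By Proposition \ref{prop:legendre}, it is a saddle with infinitely many unstable directions.

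\medskip
\textbf{Example 3.}

Let $\Psi\ge0$ be positive and log-convex near a point $s_0$ with $\Psi'(s_0)\ne0$. Put
\[
\ell=\frac{\Psi(s_0)}{\Psi'(s_0)},\qquad M=\frac{\pi\Psi'(s_0)}{\epsilon|E|}.
\]
In $D=B_3$, choose a radial $Y\in\mathcal{C}_c^\infty(D)$ with $Y=s_0-\ell\log|x|$ near $\mathbb{T}$ and $Y(2)=-M$. Let $f=-\Delta Y$ and $j=(y-Y-M)^2$. We claim that $\xi_0=[|x|^2-1,0]$, for which $y=s_0$ on the boundary, is a local minimizer of $J_\epsilon^\Psi$.

For a nearby pair, $\Omega_g$ is a Jordan domain, and log-convexity gives
\[
\Psi(y)\ge\Psi(s_0)e^{(y-s_0)/\ell}=\Psi(s_0)\frac{e^{v/\ell}}{|x|}\quad\hbox{on }\Gamma_g.
\]
Let $\varphi:\mathbb{D}\to\Omega_g$ be conformal with $\varphi(0)=0$, and put $A=v(0)$. On $\mathbb{T}$, the functions $\log|\varphi'|$ and $\log|\varphi|$ have the same mean, and $v\circ\varphi$ has mean $A$. Jensen's inequality, in $E$ and on $\mathbb{T}$, gives
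\[
J_\epsilon^\Psi(g,u)\ge|E|(A-M)^2+\frac{2\pi}{\epsilon}\Psi(s_0)e^{A/\ell}.
\]
The right-hand side is convex in $A$ and stationary at $A=0$, where it equals $J_\epsilon^\Psi(\xi_0)$. This proves the claim.

If $\Psi(0)=0$, the disc $B_2$ with $v=M\beta$ has cost zero, so $\xi_0$ is not a global minimizer. This happens, for instance, for $\Psi(s)=e^{s^2}-1$ and large $s_0$. For $\Psi(s)=s^2+\alpha\epsilon$, any $s_0$ with $0<|s_0|<\sqrt{\alpha\epsilon}$ is allowed, so the constant in Corollary \ref{cor:perimeter} cannot be improved.

\end{document}
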